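# Global convergence of a stochastic Wasserstein gradient flow for penalized topology optimization in heat conduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of thermal compliance over probability measures, with a penalized conductivity law and the Neumann heat semigroup at time $\delta$ as a filter. The Wasserstein gradient flow of this non-convex problem can be trapped at a level that stays above the optimum as $\delta\to0$. We prove that a particle version of the flow with small independent noise reaches the global optimum up to any prescribed accuracy. We assume a single load, a bounded convex domain of dimension $d\ge2$, and a bounded, non-decreasing, uniformly positive law whose derivative is $O(1/(1+s))$. For each accuracy, the temperature and the number $K$ of particles per filter cell can be fixed so that the expected compliance is optimal to that accuracy outside a set of times whose length is bounded uniformly for small $\delta$. On a box, and for laws with a Lipschitz derivative, an explicit scheme achieves the same accuracy with a number of state solves polynomial in $1/\delta$. The time bound is exponential in $K$, and an example shows that this is necessary up to powers of $\delta$.

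**MSC2020 Subject Classifications:** 49Q10, 49Q22, 60K35, 90C26

## 1 Introduction

Density methods in topology optimization obtain shapes by penalizing intermediate densities [4], and they use a filter to make the problem well-posed [6]. Penalization destroys convexity. The convergence theory of descent methods for the penalized problem therefore concerns descent and stationarity (see e.g. [15]), and even continuation in the penalization exponent can fail [23]. A basic question is whether a method that only follows the sensitivities of the penalized problem can be guaranteed to find a nearly optimal design.

Okazaki and Yamada [22] posed the problem on the Wasserstein space. They minimize $J_\delta(\mu)=J(p_\delta\mu)$, where $J$ is the compliance and $p_\delta$ is the Neumann heat semigroup. They prove that minimizers exist and that the minimal values approximate $\inf J$ along a sequence $\delta\to0$. They compute candidates by a filtered Wasserstein gradient flow, whose distance from the unfiltered flow they estimate. Whether the candidates are nearly optimal is left open. In general they need not be: in Proposition 6.1 the uniform distribution is a strict local minimizer for every $\delta$, with an optimality gap that does not vanish as $\delta\to0$.

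The aim of this article is to show that, for heat conduction, thermal fluctuations remove this obstruction. We represent the mass by $n$ particles. Each follows the velocity field of the gradient flow and is perturbed by an independent Brownian motion at temperature $1/\beta$. The relevant parameter is

$$K=n\delta^{d/2},$$

the number of particles per filter cell.

The main result is Theorem 4.4. It holds for one load on a bounded convex domain in dimension $d\ge2$, under assumption (A) below on the conductivity law. Given $\varepsilon>0$, let $\beta$ and $K$ be large enough, and let the particles start independently and uniformly. Then, for all small $\delta$, their empirical measure $\mu_t$ satisfies

$$\int_0^\infty\Big(\mathbb E\,J_\delta(\mu_t)-\inf J-\varepsilon\Big)_+dt\le e^{AK},\tag{1.1}$$

where $A$ depends neither on $\delta$ nor on $n$. For fixed $K$, the time needed to reach the global optimum to accuracy $2\varepsilon$ thus stays bounded as the filter radius tends to zero and the number of particles diverges. Theorem 5.1 gives a polynomial bound on the number of state solves of the explicit scheme on a box.

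It is essential not to take too many particles. By (1.1), the time is polynomial in $1/\delta$ as long as $K=O(\log(1/\delta))$. Proposition 6.2 gives a law for which no progress is made in polynomial time when $K/\log(1/\delta)\to\infty$.

Noise has been used in shape optimization before, for instance in [12]. The general theory of simulated annealing [14] gives times that depend exponentially on energy barriers, with constants that depend on the dimension. For mean-field Langevin dynamics, convergence rates and estimates uniform in $n$ are known for energies that are convex under linear interpolation [7, 8, 21, 26]. They are also known for certain non-convex energies, under conditions that exclude metastability [3, 18]. When a fixed energy has a metastable state, the exit time is typically exponential in $n$ [19]. Our energies do have such states, but their length scale shrinks as $n$ grows. We know of no earlier global guarantee, uniform in the filter radius, for a sensitivity-driven dynamics of a penalized problem.

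The proof has a deterministic and a probabilistic part. The first shows that every suboptimal design without excessive crowding can be improved by rearranging the particles in a bounded number of randomly chosen windows of filter size. It uses the convexity of the homogenized problem and simple laminates, both classical [1, 16, 20]. The second shows that a law with small entropy production rarely admits such a rearrangement. This adapts Holley's free energy argument [13] and the block estimates of hydrodynamic limits [11, 24]. The interaction here is many-body and of long range, and single particles can be bound arbitrarily strongly. We handle this through one property of compliance: adding mass never increases it.

The homogenized problem can of course be solved directly by convex optimization. The point here is that the penalized dynamics finds its value without using it. Our constants are very large, and we make no claim of practical efficiency. We do not treat elasticity or multiple loads, where the convexity used in the proof is not available.

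Section 2 fixes the setting. Section 3 defines the stochastic flow and constructs the rearrangements. Section 4 proves global convergence, Section 5 treats the time discretization, and Section 6 gives the examples of trapping.

## 2 Preliminary

Let $d\ge2$ and let $D\subset\mathbb R^d$ be a bounded convex domain. After a dilation we may assume $|D|=1$. Let $\Gamma_0\subset\partial D$ have positive surface measure, and put $V=H^1_{\Gamma_0}(D)$. The load is an arbitrary $\ell\in V^*$, which covers both heat sources and boundary fluxes. The set of admissible fluxes is

$$\Sigma=\Big\{\tau\in L^2(D;\mathbb R^d)\ \Big|\ \int_D\tau\cdot\nabla\phi=\ell(\phi)\text{ for all }\phi\in V\Big\}.$$

We fix one element $\sigma_0\in\Sigma$. Throughout we assume the following.

**(A)** The law $\kappa:[0,\infty)\to[\kappa_0,\kappa_1]$ is Lipschitz, $0<\kappa_0\le\kappa_1<\infty$, and $0\le\kappa'(s)\le C/(1+s)$ for a.e. $s$.

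Examples are $\kappa_0+(1-e^{-as})^p$ and the capped SIMP law $\kappa_0+(\kappa_1-\kappa_0)\min(s/s_1,1)^p$, with $p\ge1$. We call $(D,\Gamma_0,\ell,\kappa)$ the data. The letters $C,c$ denote positive constants depending only on the data.

For measurable $\rho\ge0$, the compliance is

$$J(\rho)=\max_{\phi\in V}\Big\{\ell(\phi)-\frac12\int_D\kappa(\rho)|\nabla\phi|^2\Big\}=\min_{\tau\in\Sigma}\int_D\frac{|\tau|^2}{2\kappa(\rho)}.\tag{2.1}$$

The optimizers are the temperature $u_\rho$ and the flux $\sigma_\rho=\kappa(\rho)\nabla u_\rho$. We have $\|\sigma_\rho\|_2\le C$ and $0\le J\le C$, and $J$ is non-increasing in $\rho$.

Let $p_\delta(z,y)$ be the Neumann heat kernel of $D$, with $0<\delta\le1$, and put $r=\sqrt\delta$. The kernel is symmetric, has integral one in each variable, and satisfies [10, Theorem 3.2.9]

$$0\le p_\delta(z,y)\le C_0r^{-d}\exp\Big(-\frac{|z-y|^2}{C_0r^2}\Big).\tag{2.2}$$

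As in [22], we set $J_\delta(\mu)=J(p_\delta\mu)$ for $\mu\in\mathcal P(\overline D)$.

Let $\bar\kappa$ be the least concave majorant of $\kappa$. The function $F(s,\tau)=|\tau|^2/(2\bar\kappa(s))$ is jointly convex. We set

$$J_*=\inf\Big\{\int_DF(\rho,\tau)\ \Big|\ \rho\ge0,\ \int_D\rho\le1,\ \tau\in\Sigma\Big\}.$$

Then $J_*\le J(\rho)$ for every probability density $\rho$. We shall see in Remark 4.5 that $J_*=\inf J$.

**Lemma 2.1.** *There is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that*

$$\int_E(|\sigma_\rho|^2+|\sigma_0|^2)\le\omega(|E|)$$

*for all $\rho\ge0$ and all measurable $E\subset D$.*

*Proof.* The map $\sigma_0\mapsto\sigma_\rho$ is linear and bounded on $L^2$, uniformly in $\rho$. By approximation we may assume that $\sigma_0$ is bounded. Take any densities $\rho_j$ and any sets $E_j$ with $|E_j|\to0$. Along a subsequence, $u_j=u_{\rho_j}$ converges to some $u$, weakly in $V$ and strongly in $L^2$.

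By Meyers' interior estimate [17], $\nabla u_j$ is bounded in $L^q_{\rm loc}(D)$ for some $q>2$. Hence $\int_{E_j\cap D'}|\nabla u_j|^2\to0$ for every $D'\Subset D$.

Let $0\le\eta\le1$ be Lipschitz, equal to $1$ near $\partial D$, and supported in a thin boundary layer. Testing the state equation with $\eta^2(u_j-u)$ gives

$$\int\kappa(\rho_j)\eta^2\nabla u_j\cdot\nabla(u_j-u)\to0.$$

Therefore $\limsup_j\|\eta\nabla u_j\|_2\le(\kappa_1/\kappa_0)\|\eta\nabla u\|_2$, which is arbitrarily small if the layer is thin. Thus $\int_{E_j}|\nabla u_j|^2\to0$. ∎

By Jensen's inequality, the bound by $\omega$ is inherited by mollifications of these fields, extended by zero, and by their averages over the cubes of a grid.

## 3 Formulation of mass optimization by particles

For $x=(x_1,\dots,x_n)\in D^n$ and $I\subset\{1,\dots,n\}$, we set

$$\mu_x=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \rho_I=\frac1n\sum_{i\in I}p_\delta(\cdot,x_i),\qquad H(x_I)=nJ(\rho_I).$$

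In particular $H(x)=nJ_\delta(\mu_x)$. We write $x_{-i}$ for the configuration without particle $i$. We put $K=nr^d$ and always assume $K\ge1$.

For $\beta>0$, let

$$w=e^{-\beta H},\qquad Z=\int_{D^n}w\,dx,\qquad d\pi=Z^{-1}w\,dx.$$

The *stochastic flow* $X_t$ is the reversible diffusion on $\overline D^n$ with Dirichlet form $\beta^{-1}\int|\nabla\psi|^2d\pi$ on $H^1(D^n)$. We write $\mu_t=\mu_{X_t}$.

For $\kappa\in C^1$, the first variation of $J_\delta$ is

$$S_\delta[\mu]=-\tfrac12\,p_\delta\big(\kappa'(\rho)|\nabla u_\rho|^2\big),\qquad\rho=p_\delta\mu.$$

Its gradient is bounded for fixed $\delta$ by [25], and $\nabla_iH(x)=\nabla S_\delta[\mu_x](x_i)$. The flow is then the solution of

$$dX^i_t=-\nabla S_\delta[\mu_t](X^i_t)\,dt+\sqrt{2/\beta}\,dB^i_t\tag{3.1}$$

with normal reflection at $\partial D$. Without the noise, $\mu_t$ solves the Wasserstein gradient flow equation $\partial_t\mu=\operatorname{div}(\mu\nabla S_\delta[\mu])$ of [22].

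**Lemma 3.1.** *The binding energies $\Delta_i(x)=H(x_{-i})-H(x)$ satisfy $\Delta_i\ge0$ and $\sum_i\Delta_i\le Cn$.*

*Proof.* Non-negativity follows from the monotonicity of $J$. Let $\rho=p_\delta\mu_x$. By (2.2), $\rho_{\{i\}}\le C/K\le C$. So (A) gives $\kappa'\le C/(1+\rho)$ on the interval $[\rho-\rho_{\{i\}},\rho]$. Using $\sigma_\rho$ as a test flux in (2.1), we obtain

$$\Delta_i\le Cn\int_D\frac{\rho_{\{i\}}}{1+\rho}|\sigma_\rho|^2.$$

Summing over $i$ proves the claim. ∎

### 3.1 Improvement of a density by laminates

For $L>0$, let $\bar\kappa_L$ be the least concave majorant of $s\mapsto\kappa(\min(s,L))$, and put $F_L(s,\tau)=|\tau|^2/(2\bar\kappa_L(s))$. The first lemma shows that a suboptimal density can be improved in the relaxed sense without changing its flux.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there exist $\gamma\in(0,\frac1{10})$ and $L\ge1$ with the following property. If $\rho$ is a probability density with $J(\rho)\ge J_*+\varepsilon$, then there is a function $m\ge0$ such that*

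$$\int_Dm\le1-5\gamma,\qquad\int_DF_L(m,\sigma_\rho)\le J(\rho)-5\gamma.$$

*Proof.* Write $\sigma=\sigma_\rho$. Choose an admissible pair with $\int F(\rho^*,\tau^*)\le J_*+\varepsilon/2$. Then $\|\tau^*\|_2\le C$. For $t\in(0,1)$, put $\tau_t=\sigma+t(\sigma-\tau^*)$. Since $\sigma/\kappa(\rho)=\nabla u_\rho$ is orthogonal to $\sigma-\tau^*$,

$$\int F(\rho,\tau_t)\le\int\frac{|\tau_t|^2}{2\kappa(\rho)}\le J(\rho)+Ct^2.$$

We have $\sigma=(\tau_t+t\tau^*)/(1+t)$. With $m'=(\rho+t\rho^*)/(1+t)$, convexity gives

$$\int F(m',\sigma)\le J(\rho)-\frac{t\varepsilon/2-Ct^2}{1+t}\le J(\rho)-c\varepsilon^2,$$

if $t$ is a small multiple of $\varepsilon$.

Put $m=(1-5\gamma)m'$. Concavity gives $\bar\kappa(m)\ge(1-5\gamma)\bar\kappa(m')$. Also $0\le\bar\kappa-\bar\kappa_L\le\sup\kappa-\kappa(L)$. It suffices to take $\gamma$ a small multiple of $\varepsilon^2$ and then $L$ large. ∎

We fix $\varepsilon,\gamma,L$ for the rest of this section. Let $b$ be a large integer, and put $r_j=b^jr$ for $j=1,\dots,5$.

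- A *window* is a cube $Q\subset D$ of the grid $r_5\mathbb Z^d$. Its volume is $v=r_5^d$, and $W$ is the number of windows.
- The *core* $Q^\circ$ is the concentric subcube at distance $r_4$ from $\partial Q$. The union of all cores is $D^\circ$.
- A *cell* is a cube $q$ of the grid $r_2\mathbb Z^d$. Each core is a union of cells.

We write $o(1)$ for a quantity bounded in absolute value by some $e(b,\delta)$ with

$$\lim_{b\to\infty}\limsup_{\delta\to0}e(b,\delta)=0.$$

The function $e$ may depend on parameters fixed before $b$. It never depends on the density, the configuration or $n$. For example, $Wv=1-o(1)$ and $|D\setminus D^\circ|=o(1)$.

**Lemma 3.3.** *Let $\rho$ be as in Lemma 3.2 and $\sigma=\sigma_\rho$. There exist $\tilde\rho:D\to[0,L]$ vanishing outside $D^\circ$, a set $G\subset D^\circ$, and $\tilde\sigma\in L^2(D;\mathbb R^d)$ with the following properties.*

1. *$\int\tilde\rho\le1-5\gamma+o(1)$ and $|D\setminus G|=o(1)$. For $z\in G$, the ball $B(z,\sqrt b\,r)$ lies in one core, and $\tilde\rho$ is constant on it.*
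2. *For every window $Q$, the field $(\tilde\sigma-\sigma)\mathbf 1_Q$ is orthogonal to $\nabla V$.*
3. *$\int_E|\tilde\sigma|^2\le C\omega(|E|)+o(1)$, uniformly in $E\subset D$.*
4. *$\displaystyle\int_D\frac{|\tilde\sigma|^2}{2\kappa(\tilde\rho)}\le J(\rho)-5\gamma+o(1)$.*

*Proof.* **Averaging.** Extend $m,\sigma,\sigma_0$ by zero. Let $\varphi$ be a standard mollifier of radius $r_3$. Let $m_q$ and $\tau_q$ be the averages of $\varphi*m$ and $\varphi*\sigma$ over a cell $q$, and put $\bar\tau=\sum_q\tau_q\mathbf 1_q$. Jensen's and Poincaré's inequalities give

$$\sum_q|q|m_q\le1-5\gamma,\qquad\sum_q|q|F_L(m_q,\tau_q)\le J(\rho)-5\gamma,\qquad\|\bar\tau-\varphi*\sigma\|_2\le\frac Cb.\tag{3.2}$$

**Lamination.** For each cell $q\subset D^\circ$, choose $s,s'\in[0,L]$ and $\theta\in[0,1]$ with

$$\theta s+(1-\theta)s'\le m_q,\qquad\theta\kappa(s)+(1-\theta)\kappa(s')=\bar\kappa_L(m_q)=:\kappa_q.$$

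Since $d\ge2$, there is a unit vector $\nu\perp\tau_q$. For $z\in q$, let $\tilde\rho(z)=s$ if the fractional part of $z\cdot\nu/r_1$ is less than $\theta$, and let $\tilde\rho(z)=s'$ otherwise. The average of $\tilde\rho$ over $q$ is at most $m_q+CL/b$. The average of $\kappa(\tilde\rho)$ is at most $\kappa_q+C/b$.

Let $G$ consist of the points of $D^\circ$ at distance more than $\sqrt b\,r$ from all cell faces and layer interfaces. It omits a fraction at most $C/\sqrt b$ of each cell in $D^\circ$. This proves property 1.

Define $\tau=\kappa(\tilde\rho)\tau_q/\kappa_q$ on each cell $q\subset D^\circ$, and $\tau=0$ elsewhere. Then $|\tau|\le C|\bar\tau|$, and (3.2) gives

$$\int_D\frac{|\tau|^2}{2\kappa(\tilde\rho)}\le J(\rho)-5\gamma+\frac Cb.$$

Properties 3 and 4 will therefore follow once we find $\tilde\sigma$ satisfying property 2 and $\|\tilde\sigma-\tau\|_2=o(1)$.

**Correction of the flux.** For a matrix field $\Theta$, write $(\operatorname{div}\Theta)_i=\sum_j\partial_j\Theta_{ij}$. If $\Theta$ is antisymmetric and compactly supported in a window, with $\Theta$ and $\operatorname{div}\Theta$ in $L^2$, then $\operatorname{div}\Theta$ is orthogonal to $\nabla V$. We add two families of such fields to $\sigma$.

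The vector kernel $\Psi(z)=\int_0^1z\,t^{-d-1}\varphi(z/t)\,dt$ is supported in $\overline B(0,r_3)$. It satisfies $\|\Psi\|_1\le r_3$ and $\operatorname{div}\Psi=\delta_0-\varphi$, where $\delta_0$ here is the Dirac mass at the origin. The field $\zeta=\sigma-\sigma_0$ is divergence-free in $D$. Put

$$\Theta_{ij}=\Psi_i*\zeta_j-\Psi_j*\zeta_i.$$

Then $\|\Theta\|_2\le Cr_3$, and $\operatorname{div}\Theta=\varphi*\zeta-\zeta$ at distance more than $r_3$ from $\partial D$.

Take cutoffs $0\le\eta_Q\le1$ that equal $1$ on $Q^\circ$, are supported at distance at least $r_4/2$ from the complement of $Q$, and satisfy $|\nabla\eta_Q|\le C/r_4$. Let

$$\sigma_1=\sigma+\sum_Q\operatorname{div}(\eta_Q\Theta).$$

On $D^\circ$ we have $\sigma_1=\varphi*\sigma+(\sigma_0-\varphi*\sigma_0)$. Since $\sigma_0$ is fixed, (3.2) gives $\|\sigma_1-\bar\tau\|_{L^2(D^\circ)}=o(1)$. On the remaining set, Lemma 2.1 gives

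$$\|\sigma_1\|_{L^2(D\setminus D^\circ)}\le C\omega(|D\setminus D^\circ|)^{1/2}+C/b=o(1).$$

In a cell $q\subset D^\circ$, choose an $r_1$-periodic Lipschitz function $a$ with $a'(z\cdot\nu)=\kappa(\tilde\rho(z))/\kappa_q-1$ and $|a|\le Cr_1$. The field

$$\Theta^q=a(z\cdot\nu)(\tau_q\otimes\nu-\nu\otimes\tau_q)$$

satisfies $\operatorname{div}\Theta^q=\tau-\tau_q$ in $q$. Let $0\le\eta_q\le1$ be compactly supported in the interior of $q$, equal to $1$ at distance more than $\sqrt b\,r_1$ from $\partial q$, with $|\nabla\eta_q|\le C/(\sqrt b\,r_1)$. Then

$$\|\operatorname{div}(\eta_q\Theta^q)-(\tau-\tau_q)\|^2_{L^2(q)}\le Cb^{-1/2}|q||\tau_q|^2.$$

Hence $\tilde\sigma=\sigma_1+\sum_{q\subset D^\circ}\operatorname{div}(\eta_q\Theta^q)$ has the required properties. ∎

### 3.2 Improvement of a configuration in finitely many windows

Let $U\subset D$ have positive measure. For $x\in D^n$, put $I=\{i\mid x_i\in U\}$. The *fibre* of $x$ consists of the configurations obtained by moving the particles indexed by $I$ within $U$ and leaving the others fixed. We equip it with normalized Lebesgue measure on $U^I$. The fibres partition $D^n$.

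**Definition 3.4.** Given $N,C_1\ge1$, we call $x$ *improvable in $U$* if both of the following hold.

- (i) $H(x_{I^c})-H(x)\le C_1N$.
- (ii) The set of $x'$ in the fibre of $x$ with $H(x')\le H(x)-\gamma N$ has measure at least $e^{-C_1N}$.

**Proposition 3.5.** *There exist $C_1,K_0\ge1$, depending only on $\varepsilon$ and the data, with the following property. For each $M\ge2$ there is an integer $k$ such that the statement below holds for all sufficiently large $b$, then all sufficiently small $\delta$, and all $K\ge K_0$.*

*Suppose that*

$$J_\delta(\mu_x)\ge J_*+\varepsilon,\qquad\sum_Q\min(\mu_x(Q^\circ),Mv)\ge1-\gamma.\tag{3.3}$$

*Choose windows $Q_1,\dots,Q_k$ independently and uniformly. Put $U=\bigcup_jQ_j^\circ$ and $N=nkv=kb^{5d}K$. Then $x$ is improvable in $U$ with probability at least $1/2$.*

*Proof.* Write $\mu=\mu_x$, $\rho=p_\delta\mu$ and $\sigma=\sigma_\rho$, and apply Lemma 3.3.

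**Choice of the windows.** Put $g_Q(z)=\exp(-\operatorname{dist}(z,Q^\circ)^2/(C_0r^2))$. Define four functions of a window $Q$:

$$\begin{aligned}
\xi_1&=\frac1v\int_Q\Big(\frac{|\sigma|^2}{2\kappa(\rho)}-\frac{|\tilde\sigma|^2}{2\kappa(\tilde\rho)}\Big),\\
\xi_2&=\frac1v\Big(\min(\mu(Q^\circ),Mv)-\int_Q\tilde\rho\Big),\\
\xi_3&=\frac1v\Big(\mu(Q)+\int_Q(|\sigma|^2+|\tilde\sigma|^2)\Big),\\
\xi_4&=\frac1v\Big(\int_{Q\setminus G}|\tilde\sigma|^2+kb^{5d}\int_{D\setminus Q}g_Q|\sigma|^2\Big).
\end{aligned}$$

For every $z$ we have $\sum_{Q\not\ni z}g_Q(z)\le Ce^{-cb^8}$. Lemmas 2.1 and 3.3 and (3.3) then show that, for a uniformly chosen window and fixed $k$,

$$\mathbb E\xi_1\ge5\gamma-o(1),\qquad\mathbb E\xi_2\ge4\gamma-o(1),\qquad\mathbb E\xi_3\le C,\qquad\mathbb E\xi_4=o(1).$$

Let $\bar\xi_l$ denote the average of $\xi_l$ over $Q_1,\dots,Q_k$. The windows with $|\xi_1|>R$ have total volume at most $C/R$. Truncating $\xi_1$ at level $R$, we get

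$$\mathbb E|\bar\xi_1-\mathbb E\xi_1|\le C\omega(C/R)+R/\sqrt k+o(1).$$

Also $|\xi_2|\le M+L$, so $\operatorname{Var}\bar\xi_2\le(M+L)^2/k$. Choose $R$ and then $k$ large. For large $b$ and small $\delta$, Markov's and Chebyshev's inequalities show that each of the following five statements fails with probability at most $1/10$:

$$Q_1,\dots,Q_k\text{ are distinct},\qquad\bar\xi_1\ge4\gamma,\qquad\bar\xi_2\ge\gamma,\qquad\bar\xi_3\le C,\qquad\bar\xi_4\le o(1).$$

We fix an outcome for which all five hold, and show that $x$ is improvable in $U$. Put $\hat U=\bigcup_jQ_j$.

**Removal of the particles.** We have

$$\int_U\tilde\rho<\mu(U)\le Ckv,\qquad kv/2\le|U|\le kv.$$

By (2.2), $\rho_I\le Ckb^{5d}\sum_jg_{Q_j}$. Therefore

$$\int_{\hat U\setminus G}|\tilde\sigma|^2+\int_{D\setminus\hat U}\rho_I|\sigma|^2\le Ckv\,\bar\xi_4=kv\,o(1).\tag{3.4}$$

The function $1/\kappa$ is bounded and Lipschitz. Using the test flux $\sigma$, we obtain

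$$J(\rho-\rho_I)-J(\rho)\le C\int_{\hat U}|\sigma|^2+C\int_{D\setminus\hat U}\rho_I|\sigma|^2\le Ckv.$$

This proves (i), provided $C_1\ge C$.

**Reinsertion of the particles.** Put $\hat\rho=(\tilde\rho+c_U)\mathbf 1_U$, where the constant $c_U\in[0,C]$ is chosen so that $\int\hat\rho=\mu(U)$. Then $\hat\rho\le L':=L+C$.

Draw $x_i'$, $i\in I$, independently with density $\hat\rho/\mu(U)$. Let $\rho'_I=\frac1n\sum_{i\in I}p_\delta(\cdot,x_i')$. Its mean is $p_\delta\hat\rho$, and

$$\operatorname{Var}\rho_I'(z)\le\frac1n\int p_\delta(z,y)^2\hat\rho(y)\,dy\le\frac{CL'}K.$$

On $G\cap U$, property 1 of Lemma 3.3 and (2.2) give $p_\delta\hat\rho\ge\tilde\rho-o(1)$. By Markov's inequality, with probability at least $1/2$ over $x'$,

$$\int_{G\cap U}(\tilde\rho-\rho_I')_+|\tilde\sigma|^2\le Ckv\big(\sqrt{L'/K}+o(1)\big).\tag{3.5}$$

The new density $\rho'=\rho-\rho_I+\rho'_I$ is at least $\rho_I'$ and at least $\rho-\rho_I$. The flux equal to $\tilde\sigma$ on $\hat U$ and to $\sigma$ elsewhere belongs to $\Sigma$, by property 2. Inserting it into (2.1) gives

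$$J(\rho')-J(\rho)\le-kv\,\bar\xi_1+C\int_{G\cap U}(\tilde\rho-\rho_I')_+|\tilde\sigma|^2+C\int_{\hat U\setminus G}|\tilde\sigma|^2+C\int_{D\setminus\hat U}\rho_I|\sigma|^2.$$

By (3.4) and (3.5), the right-hand side is at most

$$kv\big(-4\gamma+C\sqrt{L'/K}+o(1)\big).$$

This is at most $-\gamma kv$ if $K\ge K_0:=\max(1,CL'/\gamma^2)$ with $C$ large. Thus $H(x')\le H(x)-\gamma N$ with probability at least $1/2$.

Finally, the density of $x'$ with respect to the normalized measure on the fibre is at most

$$\big(L'|U|/\mu(U)\big)^{n\mu(U)}\le e^{nL'|U|}\le e^{L'N},$$

because $t\log(a/t)\le a$ for $a,t>0$. Hence (ii) holds, provided $C_1\ge L'+1$. ∎

## 4 Global convergence

Let $\psi\in H^1(D^n)$ satisfy $\int\psi^2d\pi=1$, and put $P=\psi^2\pi$. The functions

$$\psi_i=\int_D\psi\,dx_i,\qquad w_i=e^{-\beta H(x_{-i})}$$

do not depend on $x_i$. We define a measure $\mathcal E$ on $D$ by

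$$\mathcal E(U)=\frac1Z\sum_{i=1}^n\int_{D^n}\mathbf 1_U(x_i)(\psi-\psi_i)^2w_i\,dx.$$

Since adding a particle never increases $H$, we have $w_i\le w$. The Poincaré inequality on $D$, applied in each variable, therefore gives

$$\mathcal E(D)\le C\int|\nabla\psi|^2d\pi.\tag{4.1}$$

The constant is independent of $\beta$, $\delta$ and $n$. In other words, the potential felt by one particle has wells but no barriers above its value in the absence of that particle.

The first lemma will be used to rule out crowding.

**Lemma 4.1.** *Let $E_i\subset D$ be sets depending measurably on $x_{-i}$, with $|E_i|\le a$. Then for every $\Lambda>0$,*

$$\int\frac1n\#\{i\mid x_i\in E_i\}\,dP\le\frac C\Lambda+2e^{\beta\Lambda}\Big(a+\frac{\mathcal E(D)}n\Big).$$

*Proof.* By Lemma 3.1, at most $Cn/\Lambda$ particles have $\Delta_i>\Lambda$. For each of the others, $w\le e^{\beta\Lambda}w_i$. Now use $\psi^2\le2\psi_i^2+2(\psi-\psi_i)^2$ and

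$$\int\mathbf 1_{E_i}(x_i)\psi_i^2w_i\,dx\le a\int\psi_i^2w_i\,dx_{-i}\le a\int\psi^2w\,dx=aZ.$$

Summing over $i$ gives the claim. ∎

**Lemma 4.2.** *For every $U\subset D$ of positive measure,*

$$P(x\text{ is improvable in }U)\le2e^{(C_1-\beta\gamma)N}+4e^{(1+\beta)C_1N}\mathcal E(U).$$

*Proof.* Fix a fibre, with normalized measure $\lambda$, and let $\mathcal B$ be the set of its improvable points. The number $w_0=e^{-\beta H(x_{I^c})}$ is constant on the fibre.

Let $x\in\mathcal B$, and let $x'$ belong to the set in Definition 3.4(ii). Then $w(x)\le e^{-\beta\gamma N}w(x')$ and $w(x)\le e^{\beta C_1N}w_0$. Hence

$$\psi(x)^2w(x)\le2e^{-\beta\gamma N}\psi(x')^2w(x')+2e^{\beta C_1N}w_0\big(\psi(x)-\psi(x')\big)^2.$$

Average over these $x'$, which form a set of measure at least $e^{-C_1N}$, and integrate over $x\in\mathcal B$. We obtain

$$\int_{\mathcal B}\psi^2w\,d\lambda\le2e^{(C_1-\beta\gamma)N}\int\psi^2w\,d\lambda+4e^{(1+\beta)C_1N}w_0\operatorname{Var}_\lambda\psi.$$

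Since $\lambda$ is a product measure and $\psi_i$ does not depend on $x_i$, the Efron–Stein inequality [5, Theorem 3.1] gives

$$\operatorname{Var}_\lambda\psi\le\sum_{i\in I}\int(\psi-\psi_i)^2d\lambda.$$

By monotonicity, $w_0\le w_i$ for $i\in I$. Integrating over all fibres and dividing by $Z$ completes the proof. ∎

We can now bound the optimality gap by the entropy production per particle.

**Theorem 4.3.** *Assume (A) and the setting of Section 2. For every $\varepsilon\in(0,1)$ there exist $\beta_0,K_0\ge1$ with the following property. For each $\beta\ge\beta_0$ there exist $A,\delta_0>0$ such that*

$$\int\big(J_\delta(\mu_x)-J_*\big)\psi^2\,d\pi\le\varepsilon+\frac{e^{AK}}n\int|\nabla\psi|^2d\pi\tag{4.2}$$

*whenever $\delta\le\delta_0$, $K=n\delta^{d/2}\ge K_0$, and $\psi\in H^1(D^n)$ satisfies $\int\psi^2d\pi=1$. All four constants are independent of $\delta$ and $n$.*

*Proof.* We choose the parameters in the following order.

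1. Take $\gamma,C_1,K_0$ from Section 3, put $\beta_0=(C_1+1)/\gamma$, and fix $\beta\ge\beta_0$.
2. Choose $\Lambda$ so that the term $C/\Lambda$ in Lemma 4.1 is at most $\varepsilon\gamma$.
3. Choose $M\ge2$ with $e^{\beta\Lambda}/M\le\varepsilon\gamma$, and take $k$ from Proposition 3.5.
4. Choose $b$, and then $\delta_0$, so that Proposition 3.5 applies and so that $e^{-b}\le\varepsilon$, $Wv\ge1/2$ and $|D\setminus D^\circ|\le1/M$ for $\delta\le\delta_0$.

Let $\mathcal A=\{x\mid J_\delta(\mu_x)\ge J_*+\varepsilon\}$. Let $\mathcal L$ be the set where the second condition of (3.3) fails.

Let $E_i$ be the union of $D\setminus D^\circ$ and of all windows that contain at least $Mnv/2$ particles other than $i$. Then $|E_i|\le3/M$. Since $Mnv\ge2$, every particle $i$ in a core with $\mu_x(Q^\circ)>Mv$ lies in $E_i$. Consequently

$$1-\sum_Q\min(\mu_x(Q^\circ),Mv)\le\frac1n\#\{i\mid x_i\in E_i\}.$$

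Lemma 4.1 and Markov's inequality give

$$P(\mathcal L)\le7\varepsilon+\frac{2e^{\beta\Lambda}}\gamma\,\frac{\mathcal E(D)}n.$$

By Proposition 3.5, every $x\in\mathcal A\setminus\mathcal L$ is improvable in the random set $U$ with probability at least $1/2$. The law of $U$ does not depend on $x$, and

$$\mathbb E\,\mathcal E(U)\le\frac kW\mathcal E(D)\le\frac{2N}n\mathcal E(D).$$

Fubini's theorem and Lemma 4.2 yield

$$P(\mathcal A\setminus\mathcal L)\le4e^{-N}+16Ne^{(1+\beta)C_1N}\frac{\mathcal E(D)}n.$$

Recall that $N=kb^{5d}K\ge b$, where $k$ and $b$ are independent of $\delta$ and $n$. With (4.1), we obtain for a suitable $A$

$$P(\mathcal A)\le11\varepsilon+\frac{e^{AK}}n\int|\nabla\psi|^2d\pi.$$

The left-hand side of (4.2) is at most $\varepsilon+CP(\mathcal A)$. Replacing $\varepsilon$ by a small multiple of itself and enlarging $A$ proves the theorem. ∎

**Theorem 4.4.** *Let $\varepsilon,\beta,\delta,n$ be as in Theorem 4.3. Suppose that the initial positions are independent with a common bounded density $\rho_0$. Then, after enlarging $A$ independently of $\delta$, $n$ and $\rho_0$,*

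$$\int_0^\infty\Big(\mathbb E\,J_\delta(\mu_t)-J_*-\varepsilon\Big)_+dt\le e^{AK}\big(1+\log\|\rho_0\|_\infty\big).\tag{4.3}$$

*In particular, $\mathbb E\,J_\delta(\mu_t)\le\min J_\delta+2\varepsilon$ outside a set of times of length at most $\varepsilon^{-1}e^{AK}(1+\log\|\rho_0\|_\infty)$.*

*Proof.* Let $\psi_t^2\pi$ be the law of $X_t$, with $\psi_t\ge0$. The entropy dissipation inequality for a reversible diffusion [2, Section 5.2] reads

$$\frac4\beta\int_0^\infty\int|\nabla\psi_t|^2d\pi\,dt\le\int\psi_0^2\log\psi_0^2\,d\pi.$$

Since $0\le H\le Cn$, we have $Z\le1$ and $\psi_0^2\le\|\rho_0\|_\infty^ne^{C\beta n}$. The right-hand side is therefore at most $n(\log\|\rho_0\|_\infty+C\beta)$. Apply (4.2) to $\psi_t$ and integrate in time. The last assertion follows from $J_*\le\min J_\delta$. ∎

**Remark 4.5.** Taking $\psi=1$ in (4.2) shows that

$$\lim_{\delta\to0}\min J_\delta=J_*=\inf J,$$

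where the infimum is over probability densities. For the capped SIMP law with $s_1>1$, the function $\bar\kappa$ is affine on $[0,s_1]$. Then $J_*$ is the optimal value of the classical two-phase problem with volume fraction $1/s_1$ [1, 20].

**Remark 4.6.** The definition of $J_*$ gives, for every probability density $\rho$,

$$\int_D\big(\bar\kappa(\rho)-\kappa(\rho)\big)|\sigma_\rho|^2\le2\kappa_1^2\big(J(\rho)-J_*\big).$$

For an S-shaped law, $\bar\kappa>\kappa$ on an interval $(0,s^*)$. In this weighted sense, the designs produced by the flow avoid densities in $(0,s^*)$ wherever heat flows. This is the separation into void and material seen in the computations of [22].

## 5 Numerical algorithm

In this section $D$ is a rectangular box and $\kappa'$ is Lipschitz. Let $\Pi:\mathbb R^d\to\overline D$ be the folding map generated by reflections in the faces.

**Algorithm 1.** Fix $\delta,\beta,n$ and a time step $h$. Draw $x^0_1,\dots,x^0_n$ independently and uniformly in $D$. For $j=0,1,\dots$, do the following.

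1. Form $\rho=p_\delta\mu_{x^j}$, solve the state equation for $u_\rho$, and record $J(\rho)$.
2. Form $S=-\frac12p_\delta(\kappa'(\rho)|\nabla u_\rho|^2)$.
3. With independent standard Gaussian vectors $\xi^j_i$, set
$$x_i^{j+1}=\Pi\big(x^j_i-h\nabla S(x^j_i)+\sqrt{2h/\beta}\,\xi^j_i\big).$$

**Theorem 5.1.** *Assume (A), that $D$ is a box and that $\kappa'$ is Lipschitz. For every $\varepsilon\in(0,1)$ there exist $\beta,K_0,T,\delta_1>0$ such that, for $\delta\le\delta_1$, $n=\lceil K_0\delta^{-d/2}\rceil$ and $h=\delta^{3d+2}$,*

$$\mathbb E\min_{0\le j\le T/h}J_\delta(\mu_{x^j})\le\inf J+3\varepsilon.$$

*Thus $O_\varepsilon(\delta^{-3d-2})$ exact solutions of the state equation suffice.*

*Proof.* Take $\beta=\beta_0$ and $K_0$ from Theorem 4.3, so that $K\le K_0+1$. By (4.3), there is $T$, independent of $\delta$, such that

$$\frac1T\int_0^T\mathbb E\,J_\delta(\mu_t)\,dt\le J_*+2\varepsilon.\tag{5.1}$$

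We compare the scheme with the diffusion by Girsanov's theorem, as in [9].

By the method of images, $p_\delta(z,\Pi y)$ is smooth in $y\in\mathbb R^d$, and its derivatives of order $l\le2$ are bounded by $Cr^{-d-l}$. The state equation gives $\|\nabla u_\rho-\nabla u_{\rho'}\|_2\le C\|\rho-\rho'\|_\infty$. Hence $\rho\mapsto\kappa'(\rho)|\nabla u_\rho|^2$ is bounded and Lipschitz from $L^\infty$ to $L^1$. It follows that $\hat H=H\circ\Pi$ satisfies

$$|\nabla_i\hat H|\le Cr^{-d-1},\qquad\operatorname{Lip}(\nabla\hat H)\le Cr^{-2d-2}\quad\text{on }\mathbb R^{dn}.$$

Let $Y$ be the Langevin diffusion on $\mathbb R^{dn}$ with potential $\hat H$, and let $\hat Y$ be its continuously interpolated Euler scheme. By reflection symmetry, $\Pi Y$ has the law of $X$, and $(\Pi\hat Y_{jh})_j$ has the law of $(x^j)_j$. The relative entropy of the law of $\hat Y$ with respect to that of $Y$ on $[0,T]$ equals

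$$\frac\beta4\int_0^T\mathbb E\big|\nabla\hat H(\hat Y_t)-\nabla\hat H(\hat Y_{h\lfloor t/h\rfloor})\big|^2dt\le C\beta T\,r^{-4d-4}\,n\Big(h^2r^{-2d-2}+\frac h\beta\Big).$$

This is $O_\varepsilon(\delta^{d/2})$. By Pinsker's inequality and the boundedness of $J$, the estimate (5.1) holds for $\Pi\hat Y$ up to an error that vanishes as $\delta\to0$.

Replacing $t$ by $h\lfloor t/h\rfloor$ changes the expected compliance by at most $Cr^{-d-1}(hr^{-d-1}+\sqrt h)$, which also vanishes. Finally, the minimum over the iterates is at most their time average. ∎

## 6 Examples of trapping

Let $D=(0,1)^d$, $\Gamma_0=\{z_1=0\}$ and $\ell(\phi)=\int_{\{z_1=1\}}\phi$. The constant field $e_1$ belongs to $\Sigma$, and the uniform density has temperature $u=z_1/\kappa(1)$. Therefore

$$J_\delta(dz)=\frac1{2\kappa(1)},\qquad J_*\le\frac1{2\bar\kappa(1)}.\tag{6.1}$$

If $\kappa(1)<\bar\kappa(1)$, the uniform distribution is suboptimal by an amount that does not vanish as $\delta\to0$. Its sensitivity is constant, so it is an equilibrium of the gradient flow and of the filtered flows of [22].

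### 6.1 The deterministic flow

**Proposition 6.1.** *Suppose that $\kappa(1)<\bar\kappa(1)$ and that $\kappa$ is strictly concave near $1$. For every $\delta$, the measure $dz$ is a strict local minimizer of $J_\delta$ in the Wasserstein space. Every gradient flow trajectory starting sufficiently close to $dz$ satisfies $J_\delta(\mu_t)\ge1/(2\kappa(1))$ for all $t$.*

*Proof.* The map $\mu\mapsto p_\delta\mu$ is injective, and it is continuous from $\mathcal P(\overline D)$ to $C(\overline D)$. So if $\mu\ne dz$ is close to $dz$, then $\rho=p_\delta\mu$ is non-constant and takes values in the interval of strict concavity. Testing (2.1) with $u=z_1/\kappa(1)$ and applying Jensen's inequality, we get

$$J(\rho)\ge\frac1{\kappa(1)}-\frac1{2\kappa(1)^2}\int_D\kappa(\rho)>\frac1{2\kappa(1)}.$$

By compactness and continuity, the minimum of $J_\delta$ on a small Wasserstein sphere about $dz$ exceeds $J_\delta(dz)$. A continuous curve that starts close enough to $dz$, and along which $J_\delta$ does not increase, cannot reach that sphere. ∎

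The hypotheses hold for $\kappa(s)=\kappa_0+(1-e^{-1.3s})^3$. Indeed, $\kappa''(1)<0$ because $3e^{-1.3}<1$. The chord over $[0,1.5]$ gives

$$\bar\kappa(1)-\kappa_0>0.42>0.39>\kappa(1)-\kappa_0.$$

The parameters $1.3$ and $3$ are those of the heat conduction experiment in [22]. The formula printed there contains the reciprocal of $1-e^{-as}$, which is decreasing and which we read as a misprint.

### 6.2 The stochastic flow with too many particles

**Proposition 6.2.** *Suppose that $\kappa$ is constant on $[\frac12,\frac32]$ but not on $[\frac32,\infty)$, so that $\kappa(1)<\bar\kappa(1)$. Let $\beta\ge1$, and let the initial positions be independent and uniform. Then*

$$\mathbb P\Big(J_\delta(\mu_t)=\frac1{2\kappa(1)}\text{ for all }t\le T\Big)\ge1-C(1+T)\delta^{-C}e^{-cK}.$$

*Proof.* The function $H$ is constant on the set where $\|p_\delta\mu_x-1\|_\infty<1/2$. Until they leave this set, the particles are independent reflected Brownian motions. It thus suffices to bound the exit probability for such motions, whose positions are independent and uniform at every time.

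For fixed $(t,z)$, the value $p_\delta\mu_t(z)$ is an average of $n$ independent variables with mean $1$ and values in $[0,Cr^{-d}]$. Chernoff's bound gives

$$\mathbb P\big(|p_\delta\mu_t(z)-1|>1/4\big)\le2e^{-cK}.$$

The kernel is $Cr^{-d-1}$-Lipschitz in each variable. Hence $p_\delta\mu_t$ varies by at most $1/9$ over spatial distances $cr^{d+1}$.

On a time interval of length $c'r^{2d+2}$, Brownian scaling shows that the variation of $p_\delta\mu_t$ in the supremum norm is stochastically dominated by

$$C\sqrt{c'}\,\frac1n\sum_{i=1}^n\sup_{s\le1}|B^i_s|.$$

For small $c'$, the exponential Chebyshev inequality shows that this exceeds $1/8$ with probability at most $e^{-n}\le e^{-K}$. Since $\frac14+\frac19+\frac18<\frac12$, a union bound over a space-time grid with at most $C(1+T)\delta^{-C}$ points finishes the proof. ∎

Hence the factor $e^{AK}$ in Theorem 4.4 cannot be replaced by a subexponential function of $K$, even at the price of a power of $1/\delta$. Over the class of laws (A), the order $n\asymp\delta^{-d/2}\log(1/\delta)$ is the largest for which the flow is guaranteed to reach a nearly optimal design in time polynomial in $1/\delta$.
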